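# The Phase Transition of Joint-Sparse Recovery with Prior Information for Any Number of Measurement Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-joint sparse $n\times l$ matrix by $\ell_{2,1}-\ell_{2,1}$ minimization when one Gaussian matrix senses all $l$ columns. The statistical dimension of the descent cone can misplace the phase transition of this problem by an unbounded factor. We identify the correct location $\Delta$ and prove matching success and failure bounds with relative error $\Delta^{-1/7}$, up to logarithmic factors in $n$. The error bound does not depend on $l$, which may exceed $n$, and it tends to zero already at polylogarithmic sparsity. We also evaluate $\Delta$ for two classes of signals.

## 1. Introduction

### 1.1 Background and Problem Definition

Let $X_0\in\mathbb R^{n\times l}$ have $k$ nonzero rows, and let $A\in\mathbb R^{m\times n}$ have independent standard normal entries. We observe the multiple measurement vectors (MMVs) $AX_0$ and are given a prior estimate $W$ of $X_0$. For $\lambda>0$, consider
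$$
(\mathrm{ML1P})\qquad \min_X\ \zeta_W(X):=\|X\|_{2,1}+\lambda\|X-W\|_{2,1}\quad\text{s.t.}\quad AX=AX_0 .
$$
The problem *succeeds* if $X_0$ is its only solution. Taking $W=0$ gives plain $\ell_{2,1}$ minimization.

Mota, Deligiannis and Rodrigues [2] analyzed the case $l=1$. For general $l$, Hu, Lin, Hsieh, Liang and Lu [1, Theorem 3.4] estimate the statistical dimension (S.D.) of the descent cone by
$$
\psi_p=\inf_{\tau\ge0}F(\tau),\qquad F(\tau)=\mathbb E\operatorname{dist}^2\big(G,\tau\,\partial\zeta_W(X_0)\big),
$$
where $G$ is standard Gaussian. Their error term is $2(1+\lambda)\sqrt n/((1-\lambda)\sqrt k)$, which requires $\lambda<1$. They then place the phase transition near $m=\psi_p/l$ [1, Theorem 2.5].

The last step applies the kinematic formula of Amelunxen et al. [3] to $\{Z:AZ=0\}$. This subspace of $\mathbb R^{n\times l}$ is not uniformly distributed, and Section 4.3 shows that the conclusion is false in general. Sharper estimates of the S.D., such as [4, 5], therefore do not determine the performance of (ML1P).

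Several works do treat a shared sensing matrix. Obozinski, Wainwright and Jordan [6] found a support recovery threshold for the noisy group Lasso with fixed $l$. State evolution with matrix parameters describes convex estimators when $l$ is fixed and the other dimensions are proportional [7]. Ghane, Malik and Hassibi [8] recently proved a convex Gaussian min-max theorem for matrix variables and applied it to the group Lasso. Their theorem fixes $l$ and gives no rate. Dey and Donoho [9] studied $\ell_{2,1}$ minimization with many columns through experiments and message passing. To our knowledge, none of the existing literature locates the transition for arbitrary signals when $l$ grows, even for $W=0$.

### 1.2 Contributions of This Paper

- We define a number $\Delta$, given by formula (8), and prove that (ML1P) changes from failure to success at $m=\Delta$ (Theorem 3.4). For every $\lambda\ne1$ and all $n,k,l,X_0,W$ with $\Delta\ge C_\lambda\log^{11}n$, the transition occurs at
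$$m=\Delta\pm O_\lambda\big(\Delta^{6/7}\log^{11/7}n\big).$$
For $\lambda<1$, the relative error vanishes whenever $k\gg\log^{11}n$. The case $\lambda=1$ is covered with an additional factor that depends on the cosine term of [1].
- We show that $\Delta=\psi_p/l$ when the row directions are balanced. For $k=o(n)$ and $W=0$, and for a class of imprecise priors, we express $\Delta$ as $k$ plus a quantile of an explicit Gaussian quadratic form, up to a factor $1+o(1)$.

Section 2 proves a kinematic formula whose error grows with $l$. Section 3 removes this dependence by a random sketch of the columns and a stability estimate for $\Delta$.

### 1.3 Notations

Throughout, $n\ge2$ and $1\le m\le n$. Row $i$ of $Y$ is $y^i$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For $M\succ0$, put $\langle X,Y\rangle_M=\operatorname{tr}(XMY^T)$. Distances in the Frobenius, operator and $M$-norms are written $\operatorname{dist}$, $\operatorname{dist}_{op}$ and $\operatorname{dist}_M$.

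The support function of a set $\mathcal K$ is $h_{\mathcal K}$. The row space of $A$ is $L$, and $L^l$ is the space of $n\times l$ matrices with columns in $L$. The letters $G,G'$ denote standard Gaussian matrices. Constants $C$ are absolute, while $c_\lambda,C_\lambda$ depend only on $\lambda$. All may change between occurrences.

We often use that a $1$-Lipschitz function $f$ satisfies $\operatorname{Var}f(G)\le1$ and $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2/2}$.

## 2. Conic Geometry

The matrix $X_0$ solves (ML1P) exactly when $L^l$ meets $\partial\zeta_W(X_0)$. We therefore ask when $L^l$ meets a nonempty compact convex set $\mathcal K\subset\mathbb R^{n\times l}$.

**Definition 2.1** (Transport dimension). A random matrix $Y\in\mathbb R^{n\times l}$ is *$d$-attainable* if, for some $P\succeq0$, it can be coupled with a matrix $\Gamma$ of independent $N(0,P)$ rows so that
$$
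\mathbb E\,(Y-\Gamma)^T(Y-\Gamma)\preceq dP. \tag{1}
$$
We define $\Delta(\mathcal K)$ as the infimum of those $d$ for which some $d$-attainable $Y$ lies in $\mathcal K$ almost surely.

For $l=1$, condition (1) is akin to the Wasserstein bound of Montanari and Zhou [10] for projections of Gaussian data. The following properties are elementary.

- Attainability is preserved by right multiplication with a deterministic matrix.
- By Jensen's inequality, $\bar Y=\mathbb EY$ satisfies $\bar Y^T\bar Y\preceq dP$.
- $\Delta(\mathcal K)\le n$. To see this, take $Y$ deterministic and $P$ a large multiple of $I$.
- By (1), $Y$ vanishes on $\ker P$. Factoring $P=B^TB$ with $B$ of full row rank gives
$$
Y=(G-D)B,\qquad \mathbb ED^TD\preceq dI. \tag{2}
$$
By padding we may instead take $B$ to be $l\times l$. Conversely, (2) implies (1) for any $B$.

**Lemma 2.2** (Alternative). *For $0<d<n$, exactly one of the following holds.*

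*(i) Some $d$-attainable $Y$ lies in $\mathcal K$ almost surely.*

*(ii) Some $(n-d)$-attainable $Z$ satisfies $\mathbb Eh_{\mathcal K}(Z)<0$.*

*In case (ii), we can take $Z=D\Lambda$, where $\Lambda\in\mathbb R^{r\times l}$ is deterministic, $1\le r\le l$, and*
$$
\mathbb ED^TD=\mathbb EG^TD=dI_r. \tag{3}
$$

*Proof.* Suppose both hold. Write $Y=(G-D)B$ and $Z=(G'-D')B'$ as in (2), with square $B,B'$. By rotating the two representations, we may assume that $BB'^T$ is diagonal with entries $\sigma_j\ge0$. Couple them so that $G=G'$.

In $L^2$, column $j$ of $G$ makes an angle at most $\arcsin\sqrt{d/n}$ with column $j$ of $G-D$. It makes an angle at most $\arcsin\sqrt{1-d/n}$ with column $j$ of $G-D'$. These bounds sum to $\pi/2$, so the latter two columns have a nonnegative inner product. Summing with weights $\sigma_j$ gives $\mathbb Eh_{\mathcal K}(Z)\ge\mathbb E\langle Y,Z\rangle\ge0$, a contradiction.

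Now suppose (i) fails. Minimize $\mathbb E\operatorname{dist}^2((G-D)B,\mathcal K)$ over $B\in\mathbb R^{l\times l}$ and functions $D$ of $G$ with $\mathbb ED^TD\preceq dI$. The $L^2$ norm of $(G-D)B$ is at least $(\sqrt n-\sqrt d)\|B\|_F$, so $B$ stays bounded along a minimizing sequence. Weak compactness in $D$ and weak lower semicontinuity give a minimizer.

Put $X=(G-D)B$ and $Z=X-\operatorname{proj}_{\mathcal K}X$. Since (i) fails, $Z\neq0$ in $L^2$. Differentiating in $B$ gives
$$
\mathbb E(G-D)^TZ=0. \tag{4}
$$
Hence $\mathbb Eh_{\mathcal K}(Z)=\mathbb E\langle X-Z,Z\rangle=-\mathbb E\|Z\|_F^2<0$.

Let $V=\ker(dI-\mathbb ED^TD)$. We claim that the columns of $Z$ lie in $\{Dv:v\in V\}$. Let $w$ be a random vector that is $L^2$-orthogonal to this space. We must show that $\mathbb EZ^Tw=0$. Put $D_t=D+twx^T$ for $x\in\mathbb R^l$. Note that $\mathbb ED^Tw\in V^\perp$ and that $dI-\mathbb ED^TD$ is positive definite on $V^\perp$.

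- Suppose $B$ is invertible. We have $\|\mathbb ED_t^TD_t\|\le d+O(t^2)$, so $D_t$ becomes feasible after multiplication by $1-O(t^2)$. Optimality gives $x^TB\,\mathbb EZ^Tw=0$ for all $x$, as required.
- Suppose $B$ is singular, and choose a unit $x$ with $x^TB=0$. Replacing $D$ by $D(I-xx^T)$ before defining $V$, we may assume $Dx=0$. Then $x\in V^\perp$, so $D_t$ is feasible for small $t$. As $D_tB=DB$, identity (4) also holds for $D_t$. Subtraction gives $\mathbb EZ^Tw=0$.

Thus $Z=D\Lambda$, with the columns of $\Lambda$ in $V$, and (4) gives $\mathbb EG^TD\Lambda=d\Lambda$. Restricting $G$ and $D$ to the range of $\Lambda$ yields (3). Finally, (3) gives $\mathbb E(G-D)^T(G-D)=(n-d)I$, so $Z$ is $(n-d)$-attainable. ∎

Support functions add under Minkowski sums. Lemma 2.2 therefore implies, for nonempty compact convex sets,
$$
\Delta(\mathcal A+\mathcal B)\le\max\{\Delta(\mathcal A),\Delta(\mathcal B)\}. \tag{5}
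$$

Next we reveal the rows of $A$ in independent batches, an idea taken from the golfing scheme of Gross [11]. We use the following theorem of Hargé [12]: if $\chi$ has a log-concave density with respect to the law of a standard normal $g$, then $\mathbb E\phi(\chi-\mathbb E\chi)\le\mathbb E\phi(g)$ for every convex $\phi$. Every chi distribution satisfies the hypothesis.

**Lemma 2.3** (One batch). *Let $A_b\in\mathbb R^{b\times n}$ be standard Gaussian, with $b>r$, and let $0\le\beta\le\sqrt{b-r}$. If $H\in\mathbb R^{n\times r}$ has $\|H\|\le1$ and $\phi$ is convex and Lipschitz, then*
$$
\mathbb E\min_{\|V\|\le1}\phi(A_b^TV)\le\mathbb E\phi(\beta H+G).
$$

*Proof.* Put $\Sigma=\operatorname{diag}(\mathbb E\chi_b,\dots,\mathbb E\chi_{b-r+1})$. Since $\operatorname{Var}\chi_j\le1$, we have $\Sigma\succeq\beta I$. So $H_1=\beta H\Sigma^{-1}$ is a contraction. We may assume $H_1^TH_1=I$, by appending $r$ rows to $H_1$, which $\phi$ ignores, and $r$ independent Gaussian columns to $A_b$.

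Let $A_bH_1=VR$ be the QR decomposition. Then
$$
A_b^TV\overset{d}=H_1R^T+(I-H_1H_1^T)G,
$$
with $G$ independent of $R$. By the Bartlett decomposition, the entries of $R$ are independent. They are chi distributed on the diagonal, standard normal above it and zero below it, with $\mathbb ER=\Sigma$.

Replace the entries of $R-\Sigma$ one at a time by independent standard normals. By the inequalities of Hargé and Jensen, the expectation of $\phi$ does not decrease. The resulting matrix has the law of $H_1\Sigma+G=\beta H+G$. ∎

For a convex cone $\mathcal C\subset\mathbb R^{n\times r}$, put $\omega(\mathcal C)=\mathbb E\operatorname{dist}_{op}(G,\mathcal C)$.

**Lemma 2.4** (Filling the space). *If $\eta\in(0,1)$ and $\sqrt m\ge\omega(\mathcal C)+C\sqrt{r\log(2r/\eta)}$, then $\mathcal C+L^r=\mathbb R^{n\times r}$ with probability at least $1-\eta$.*

*Proof.* A dense convex set is the whole space, so we may take closures throughout. We draw batches from an infinite sequence of Gaussian rows whose first $m$ form $A$. Each batch enlarges the current cone by $\{A_b^TV:V\in\mathbb R^{b\times r}\}$.

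Let $f$ be the operator distance to the current cone. It is sublinear and $1$-Lipschitz. Write $\omega=\mathbb Ef(G)$, and let $\omega'$ be its value after the batch. Given $G$, choose $D$ with $G-D$ in the cone and $\|D\|=f(G)$. Put $a=7\sqrt r$.

*Phase 1: $\omega\ge a$.* Take
$$
\beta^2=\omega\sqrt r,\qquad b=\lceil\beta^2\rceil+r,\qquad \sigma^2=\sqrt r/\omega,
$$
and define $\Psi(A_b)=\mathbb E_G\min_{\|V\|\le1}f(G-\sigma A_b^TV)$. Then $\omega'\le\Psi\le\omega$, and $\Psi$ is $\sigma$-Lipschitz.

For fixed $G$, apply Lemma 2.3 with $H=D/\max(\omega,\|D\|)$. Since $\sigma\beta=\sigma^2\omega$,
$$
G-\sigma(\beta H+G')=\big[(1-\sigma^2)G-\sigma G'\big]+\sigma^2(G-\omega H).
$$
Also $f(G-\omega H)\le(f(G)-\omega)_+$, which has mean at most $1/2$. Sublinearity gives
$$
\mathbb E\Psi\le\omega\sqrt{1-\sigma^2+\sigma^4}+\frac{\sigma^2}2\le\omega-\frac{\sqrt r}2+\frac r\omega .
$$
Using $\operatorname{Var}\Psi\le\sigma^2$ and $\omega+a\le2\omega$, we obtain
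$$
\mathbb E(\Psi+a)^2\le(\omega+a)^2-\sqrt r(\omega+a)+5r\le(\omega+a)^2-b.
$$
Moreover, $(\Psi+a)^2$ has Lipschitz constant at most $4\omega\sigma\le4\sqrt b$.

Let $T_j$ be the number of rows in the first $j$ batches. For $0<\theta<1/8$, it follows that $\exp\{\theta(\omega_j+a)^2+(\theta-8\theta^2)T_j\}$ is a supermartingale during this phase. Put $\Omega=(\omega(\mathcal C)+a)^2$. For $m_1>\Omega$, choose $\theta=(m_1-\Omega)/(16m_1)$. By optional stopping, the phase uses more than $m_1$ rows with probability at most $\exp\{-(\sqrt{m_1}-\sqrt\Omega)^2/32\}$.

*Phase 2: $\omega<a$.* Take $b=200r$ and $\beta=14\sqrt r$. For fixed $G$ with $f(G)>0$, use $H=D/\|D\|$ and $\sigma=f(G)/\beta$. Lemma 2.3 bounds the expected new distance by $\mathbb E_{G'}f(G-D-\sigma G')\le\sigma\omega$. Hence $\mathbb E\omega'\le\omega^2/\beta\le\omega/2$.

A convex cone other than the whole space lies in a half-space $\{\langle\cdot,Z\rangle\le0\}$. With $\|\cdot\|_*$ the nuclear norm, it then has
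$$
\omega\ge\mathbb E\langle G,Z\rangle_+/\|Z\|_*\ge(2\pi r)^{-1/2}.
$$
By Markov's inequality, $j$ batches of Phase 2 fill the space except with probability $18r2^{-j}$. Allotting failure probability $\eta/2$ to each phase proves the lemma. ∎

The next lemma passes from a cone to a single dilation of its base. Results of this kind under additional hypotheses appear in [3, 4].

**Lemma 2.5** (One dilation). *Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space, with $0\notin\mathcal K$. If $x$ is Gaussian with covariance at most $I$, then some $\tau_0\ge0$ satisfies*
$$
\big(\mathbb E\operatorname{dist}^2(x,\tau_0\mathcal K)\big)^{1/2}\le\mathbb E\operatorname{dist}(x,\operatorname{cone}\mathcal K)+3 .
$$

*Proof.* The function $\tau\mapsto\operatorname{dist}(x,\tau\mathcal K)$ is convex and coercive on $[0,\infty)$. Let $\tau_0$ be a median of its smallest minimizer. Let $f_-(x)$ and $f_+(x)$ be its infima over $\tau\le\tau_0$ and $\tau\ge\tau_0$. Then $f_+-f_-$ is $2$-Lipschitz and has median zero, so $\mathbb E|f_+-f_-|\le2$. By convexity,
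$$
|f_+-f_-|=\operatorname{dist}(x,\tau_0\mathcal K)-\operatorname{dist}(x,\operatorname{cone}\mathcal K).
$$
The result follows because $\operatorname{dist}(x,\tau_0\mathcal K)$ has variance at most one. ∎

**Theorem 2.6** (Kinematic formula for a shared matrix). *Let $\Delta=\Delta(\mathcal K)$, $\eta\in(0,1)$ and $t=Cl\sqrt{\log(2n/\eta)}$. Then*

*(a) $\sqrt m\ge\sqrt\Delta+t\ \Rightarrow\ \mathbb P(L^l\cap\mathcal K\ne\emptyset)\ge1-\eta$;*

*(b) $m\le\Delta-(t\Delta)^{2/3}\ \Rightarrow\ \mathbb P(L^l\cap\mathcal K\ne\emptyset)\le\eta$.*

*Proof.* Either hypothesis forces $l\le n$. Let $t_0=C_0l\sqrt{\log(2n/\eta)}$, with $C_0$ large enough for the union bounds below. We take $t$ to be a large multiple of $t_0$.

For $r\le l$, take an $n^{-3}$-net of the trace-one positive semidefinite $r\times r$ matrices in operator norm. Add $n^{-3}I$ to each element and normalize its trace. This gives a set $\mathcal N$ of at most $(3n^3)^{r^2}$ positive definite matrices. Every trace-one $M'\succeq0$ satisfies $M'\preceq(1+n^{-2})M$ for some $M\in\mathcal N$. By the minimax theorem, every nonempty convex $\mathcal S$ therefore satisfies
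$$
\operatorname{dist}_{op}^2(X,\mathcal S)\le(1+n^{-2})\max_{M\in\mathcal N}\operatorname{dist}_M^2(X,\mathcal S). \tag{6}
$$

*(a)* Put $d=\Delta+1$, and take $Y=(G-D)B\in\mathcal K$ as in (2). Let $\mathcal S=\{Y':Y'B\in\mathcal K\}$. For $M\in\mathcal N$, the function $\operatorname{dist}_M(G,\mathcal S)$ is $1$-Lipschitz and has mean at most $\sqrt d$. By (6), $\omega(\operatorname{cone}\mathcal S)\le\sqrt\Delta+Ct_0$.

Lemma 2.4 gives $\operatorname{cone}\mathcal S+L^r=\mathbb R^{n\times r}$ with probability at least $1-\eta$. On this event, fix $Y_0\in\mathcal S$ and decompose $-Y_0$. We obtain $\tau\ge0$ and $Y_1\in\mathcal S$ with $Y_0+\tau Y_1\in L^r$. Then $(Y_0+\tau Y_1)B/(1+\tau)$ lies in $\mathcal K\cap L^l$.

*(b)* Put $d=\Delta-1$. The hypothesis gives $t\le\sqrt\Delta$, so $t_0\le\sqrt d$. Take $D,\Lambda$ from Lemma 2.2, and put $h_1(Y)=h_{\mathcal K}(Y\Lambda)$ and $\mathcal C=\{h_1\le0\}$.

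*Step 1: a point of $\mathcal C$ aligned with $G$.* Fix $M\in\mathcal N$. In the $M$-inner product, $h_1$ is the support function of $\mathcal K_M=\mathcal K\Lambda^TM^{-1}$, which does not contain $0$. For $B\in\mathbb R^{r\times r}$ with $\|B\|_M=1$, set
$$
u(B)=\max_{Y\in\mathcal C,\ \|Y\|_M\le1}\langle B,G^TY\rangle_M=\operatorname{dist}_M(GB,\operatorname{cone}\mathcal K_M).
$$
For every $\tau\ge0$,
$$
\langle GB,D\rangle_M-\tau h_1(D)\le\|D\|_M\operatorname{dist}_M(GB,\tau\mathcal K_M).
$$
Take expectations and use (3), Cauchy–Schwarz and Lemma 2.5. This gives $\mathbb Eu(B)\ge\sqrt d\,\langle B,I\rangle_M-3$.

Now $u(B)$ is $1$-Lipschitz in $G$ and $\|G\|$-Lipschitz in $B$. Apply concentration on a $1/n$-net of the unit sphere of $B$, together with the bound $\|G\|\le2\sqrt n+t_0$. Outside an event of probability $2(3n)^{r^2}e^{-t_0^2/2}$, we obtain $u(B)\ge\sqrt d\langle B,I\rangle_M-Ct_0$ on the sphere. By homogeneity this holds on the unit ball. The minimax theorem then provides $Y=Y(G)\in\mathcal C$ with
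$$
\|Y\|_M\le1,\qquad\|G^TY-\sqrt d\,I\|_M\le Ct_0. \tag{7}
$$

*Step 2: changing the ambient dimension.* Put $N=\lceil d^{4/3}t_0^{-2/3}\rceil$, so that $d\le N\le n^2$. Let $\Pi\in\mathbb R^{N\times n}$ and $G'\in\mathbb R^{N\times r}$ be independent and standard Gaussian. Write the polar decomposition $G'=OT$, and apply Step 1 to the standard Gaussian matrix $G=\Pi^TO$.

We have $\Pi Y=OG^TY+(I-OO^T)\Pi Y$. Given $G'$, the matrix $(I-OO^T)\Pi$ is independent of $G$. Hence, except with probability $3e^{-t_0^2/2}$,
$$
\|(I-OO^T)\Pi Y\|_M\le\sqrt N+t_0,\qquad\|T-\sqrt NI\|\le2t_0 .
$$
The second inequality is the usual bound on the singular values of a Gaussian matrix. Together with (7), these give
$$
\langle G',\Pi Y\rangle_M\ge\sqrt N(\sqrt d-Ct_0),\quad\|\Pi Y\|_M^2\le N+d+Ct_0\sqrt N,\quad\|G'\|_M^2\le N+Ct_0\sqrt N .
$$
Therefore
$$
\big\|G'-\sqrt{d/N}\,\Pi Y\big\|_M^2\le N-d+\frac{d^2}N+Ct_0\sqrt N\le N-d+C(t_0d)^{2/3}.
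$$
By a union bound over $\mathcal N$ and (6), a bound of the same form holds for $\operatorname{dist}_{op}^2(G',\Pi\mathcal C)$ with probability at least $1-\eta/4$. So, except with probability $\eta/2$ over $\Pi$, it holds for the median over $G'$. The mean and median of the distance differ by at most one. For such $\Pi$,
$$
(\omega(\Pi\mathcal C)+t_0)^2\le N-d+C(t_0d)^{2/3}\le N-m .
$$

*Step 3: a separating matrix.* Let $A'\in\mathbb R^{m\times N}$ be an independent standard Gaussian matrix. Its kernel is a uniformly distributed subspace of dimension $N-m$. By Lemma 2.4, $\Pi\mathcal C+(\ker A')^r$ is the whole space, except with probability $\eta/2$.

Choose $Z_0$ with $h_1(Z_0)<0$. Then some $Z_1\in\mathcal C$ satisfies $A'\Pi(Z_0+Z_1)=0$. The matrix $Z=(Z_0+Z_1)\Lambda$ has $A'\Pi Z=0$ and $h_{\mathcal K}(Z)<0$. Hence no element of $\mathcal K$ has all its columns in the row space of $A'\Pi$. That row space has the law of $L$, which proves (b). ∎

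## 3. Estimation of the Phase Transition in (ML1P)

From now on $\mathcal K=\partial\zeta_W(X_0)$ and $\Delta=\Delta(\mathcal K)$. As in [1], we assume $0\notin\mathcal K$. Write $\hat x=x/\|x\|$. By [1, Lemma 3.3],
$$
\mathcal K=\{Y:\|y^i-u^i\|\le\rho_i\text{ for all }i\},
$$
with the following centers and radii.

| Rows | Condition | $u^i$ | $\rho_i$ |
|---|---|---|---|
| $E_1$ | $x_0^i\ne0,\ x_0^i\ne w^i$ | $\widehat{x_0^i}+\lambda\,\widehat{x_0^i-w^i}$ | $0$ |
| $E_2$ | $x_0^i=w^i\ne0$ | $\widehat{x_0^i}$ | $\lambda$ |
| $E_3$ | $x_0^i=0\ne w^i$ | $-\lambda\,\widehat{w^i}$ | $1$ |
| $E_4$ | $x_0^i=w^i=0$ | $0$ | $1+\lambda$ |

Let $U$ be the matrix of centers, and let $\mathcal K_a$ be $\mathcal K$ with all radii multiplied by $e^a$. With $\gamma$ an $N(0,P)$ row vector,
$$
\Delta=\inf_{0\ne P\succeq0}\ \sup_{M\succ0}\ \frac1{\operatorname{tr}(MP)}\sum_{i=1}^n\mathbb E\min_{\|y-u^i\|\le\rho_i}\|\gamma-y\|_M^2. \tag{8}
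$$
Indeed, fix $P$ and consider the matrices that dominate the left side of (1) for some $Y\in\mathcal K$. They form a convex, upward closed set, which is closed by weak compactness. Separating $dP$ from this set gives (8). Restricting $P$ and $M$ to multiples of $I$ turns (8) into $\psi_p/l$.

Let $J$ be the set of rows whose ball does not contain $0$ in its interior. Define
$$
s=|J|,\qquad \kappa=\frac{\operatorname{dist}^2(0,\mathcal K)}{(1+\lambda)^2s}\in(0,1].
$$
If $\lambda<1$, then $s=k$. If $\lambda\ne1$, then $\kappa\ge(1-\lambda)^2/(1+\lambda)^2$. If $\lambda=1$, then $\kappa=\frac1{2s}\sum_{i\in E_1}(1+\cos\vartheta_i)$, where $\vartheta_i$ is the angle between $x_0^i$ and $x_0^i-w^i$.

We need two elementary estimates. First, Cauchy–Schwarz gives $\mathbb E[\gamma^T\gamma\mathbf 1_{\mathcal E}]\preceq\sqrt{3\mathbb P(\mathcal E)}\,P$ for any event $\mathcal E$. Jensen's inequality gives $\mathbb E\exp(\|\gamma\|^2/(4\operatorname{tr}P))\le\sqrt2$. Consequently,
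$$
\mathbb E\big[\gamma^T\gamma\,\mathbf 1\{\|\gamma\|^2>12\log(2n)\operatorname{tr}P\}\big]\preceq P/n. \tag{9}
$$
Second, put $p=\operatorname{tr}P$ and $v_i=\mathbb E\|y^i-\bar y^i\|^2$. Taking the trace in (1) gives
$$
\sum_i\Big(\|\bar y^i\|^2+(\sqrt p-\sqrt{v_i})^2\Big)\le dp. \tag{10}
$$

**Lemma 3.1** (Size of $\Delta$). *We have $\max(|E_1|,\kappa s)\le\Delta\le C_\lambda s\log(2n)$.*

*Proof.* Since $0\notin\mathcal K$, we have $p>0$ in (10). Each row of $E_1$ contributes at least $p$. A ball at distance $e_i>0$ from the origin contributes at least
$$
e_i^2+(\sqrt p-\rho_i)_+^2\ge\frac{p\,e_i^2}{e_i^2+\rho_i^2}\ge\frac{p\,e_i^2}{(1+\lambda)^2}.
$$
This proves the lower bounds.

The balls outside $J$ contain a ball about $0$ of radius $r_0=r_0(\lambda)>0$. Let $U_J$ consist of the rows of $U$ in $J$. Put $b=12(1+\lambda)^2s\log(2n)/r_0^2$ and $P=U_J^TU_J/b$. Take $y^i=u^i$ on $J$, and $y^i=\gamma^i\mathbf 1\{\|\gamma^i\|\le r_0\}$ elsewhere. By (9), this $Y\in\mathcal K$ is $(s+b+1)$-attainable. ∎

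The next lemma shows that a small change of the radii has little effect on $\Delta$, whatever the value of $l$.

**Lemma 3.2** (Stability of $\Delta$). *If $0<\delta\le1/2$ and $0\le\epsilon\le c_\lambda\kappa\delta/\log^2(2n)$, then*
$$
\Delta(\mathcal K_{-\epsilon})\le(1-\delta)^{-2}\Delta(\mathcal K_\epsilon)+2 .
$$

*Proof.* In this proof, $\rho_i$ denotes the radii of $\mathcal K_\epsilon$. The positive ones lie in $[1/R,R]$ for some $R=R(\lambda)\ge1$. A ball of $\mathcal K$ with positive radius that misses the origin is at distance $|1-\lambda|$ from it. So for small $c_\lambda$ we have $\operatorname{dist}(0,\mathcal K_\epsilon)\ge\frac12\operatorname{dist}(0,\mathcal K)$.

Take $\Delta(\mathcal K_\epsilon)<d\le2\Delta$ and a $d$-attainable $Y\in\mathcal K_\epsilon$. By (10) and Lemma 3.1,
$$
p\ge\|\bar Y\|_F^2/d\ge\theta:=c'_\lambda\kappa/\log(2n),
$$
and we may assume $\theta\le1$. We construct two sets of small transport dimension and then add them.

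*The first set.* Let $\mathcal A=(1-\delta)\mathcal K_\epsilon+\delta\bar Y$. Couple $(1-\delta)Y+\delta\bar Y$ with $(1-\delta)\Gamma$. Their difference is a convex combination of $Y-\Gamma$ and $\bar Y$, so its second moment matrix is at most $dP$. Hence $\Delta(\mathcal A)\le d/(1-\delta)^2$.

*The second set.* Define
$$
I_1=\big\{i\notin E_1:\ \rho_i^2-\|\bar y^i-u^i\|^2\le\theta/(16R^2)\big\}.
$$
For $i\in I_1$ we have $\|\bar y^i-u^i\|\ge1/(2R)$ and $v_i\le\rho_i^2-\|\bar y^i-u^i\|^2\le p/16$. Thus (10) gives
$$
|E_1|+\tfrac9{16}|I_1|\le d. \tag{11}
$$
For $i\in I_1$, let $o^i$ be the unit vector along $\bar y^i-u^i$. Put $K=1+\sqrt{12\log(2n)}$. Let $\mathcal B$ consist of the matrices $Z$ such that
$$
z^i=0\ \ (i\in E_1),\qquad\langle z^i,o^i\rangle\le-\tfrac1{25}\ \ (i\in I_1),\qquad\|z^i\|\le K\ \ (\text{all }i).
$$

We claim that $\Delta(\mathcal B)\le d+2$. If $I_1$ is empty, then $0\in\mathcal B$ and the claim is clear. Otherwise draw independent rows $\gamma^i$ with covariance $P'=|I_1|^{-1}\sum_{i\in I_1}(o^i)^To^i$, which has trace one. Put $\tilde\gamma^i=\gamma^i\mathbf 1\{\|\gamma^i\|\le K-1\}$ and
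$$
z^i=\begin{cases}0,&i\in E_1,\\ \tilde\gamma^i\mathbf 1\{\langle\gamma^i,o^i\rangle\le0\}-o^i/25,&i\in I_1,\\ \tilde\gamma^i,&\text{otherwise.}\end{cases}
$$
Then $Z\in\mathcal B$. By symmetry, the part of $\gamma^i$ in an open half-space through the origin has second moment at most $P'/2$. Use (9) and $(x+y)^2\le1.05x^2+21y^2$. The rows in $I_1$ then contribute to (1) at most
$$
|I_1|\Big(1.05\big(\tfrac12+\tfrac1n\big)+\tfrac{21}{625}\Big)P'\preceq|I_1|\big(\tfrac9{16}+\tfrac2n\big)P' .
$$
Each row in $E_1$ contributes $P'$, and each remaining row at most $P'/n$. The claim follows from (11).

*The sum.* Put $\beta=\theta/(100R^3K^2)$ and let $Z\in\mathcal B$. Then
$$
\|\bar y^i+\beta z^i-u^i\|^2\le\begin{cases}\rho_i^2-\beta/(25R)+\beta^2K^2,&i\in I_1,\\ \rho_i^2-\theta/(16R^2)+2\beta RK+\beta^2K^2,&i\notin I_1\cup E_1.\end{cases}
$$
Both bounds are at most $\rho_i^2-\beta/(50R)$, and the left side vanishes on $E_1$. Hence $\|\bar y^i+\beta z^i-u^i\|\le(1-\beta/(100R^3))\rho_i$ for every $i$.

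It follows that row $i$ of any element of $\mathcal A+\delta\beta\mathcal B$ is within $(1-\delta\beta/(100R^3))\rho_i$ of $u^i$. For small $c_\lambda$ this is at most $e^{-2\epsilon}\rho_i$, so $\mathcal A+\delta\beta\mathcal B\subset\mathcal K_{-\epsilon}$. Transport dimension is invariant under dilation and does not increase when the set grows. Apply (5) and let $d\downarrow\Delta(\mathcal K_\epsilon)$. ∎

We now reduce the number of columns by the random map of Johnson and Lindenstrauss [13], much as in approximate rank reduction for semidefinite programs [14]. Let $S\in\mathbb R^{l\times q}$ have independent $N(0,1/q)$ entries. Let $\mathcal K_a^S\subset\mathbb R^{n\times q}$ be the product of the balls with centers $u^iS$ and radii $e^a\rho_i$.

**Lemma 3.3** (Sketching the columns). *Let $0<\epsilon\le1/2$ and $q\ge C\epsilon^{-2}\log(2n)$. Fix $a\in\mathbb R$ and a subspace $L$. Each of the following holds with probability at least $3/4$ over $S$.*

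*(i) $\Delta(\mathcal K^S_{a+\epsilon})\le\Delta(\mathcal K_a)+9$.*

*(ii) $\Delta(\mathcal K^S_{a-2\epsilon})\ge\Delta(\mathcal K_a)-1$.*

*(iii) If $L^l$ meets $\mathcal K_a$, then $L^q$ meets $\mathcal K^S_{a+\epsilon}$.*

*(iv) If $L^l$ misses $\mathcal K_a$, then $L^q$ misses $\mathcal K^S_{a-2\epsilon}$.*

*Proof.* For a fixed row $x$, we have $\mathbb P(\|xS\|>e^\epsilon\|x\|)\le e^{-q\epsilon^2/2}\le1/(16n^3)$. So a fixed $Y\in\mathcal K_a$ satisfies $YS\in\mathcal K^S_{a+\epsilon}$ except with probability $1/(16n^2)$. This proves (iii).

For (i), put $d=\Delta(\mathcal K_a)+1\le2n$. Take a $d$-attainable $Y\in\mathcal K_a$, with its coupling independent of $S$. By the preceding bound and Markov's inequality, two things hold with probability at least $3/4$ over $S$. First, $\bar YS\in\mathcal K^S_{a+\epsilon}$. Second, the event $\mathcal E=\{YS\notin\mathcal K^S_{a+\epsilon}\}$ has conditional probability at most $n^{-2}$.

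Fix such an $S$, and replace $Y$ by $\bar Y$ on $\mathcal E$. The left side of (1) increases by at most
$$
2\,\mathbb E[\Gamma^T\Gamma\mathbf 1_{\mathcal E}]+2\,\mathbb P(\mathcal E)\bar Y^T\bar Y\preceq(2\sqrt3+2d/n^2)P\preceq8P .
$$
Right multiplication by $S$ gives (i).

For the other two statements, let $Z$ be an integrable random matrix, independent of $S$, with
$$
\mathbb Eh_{\mathcal K_a}(Z)=\langle U,\mathbb EZ\rangle+e^a\varrho<0,\qquad\varrho=\sum_i\rho_i\,\mathbb E\|z^i\| .
$$
Choose an orthogonal $O$ such that $H=-U^T(\mathbb EZ)O\succeq0$. Then $\operatorname{tr}H=\|U^T\mathbb EZ\|_*>e^a\varrho$. For $Z'=ZOS$,
$$
\mathbb E_Z\,h_{\mathcal K^S_{a-2\epsilon}}(Z')=-\operatorname{tr}(S^THS)+e^{a-2\epsilon}\varrho_S,\qquad\varrho_S=\sum_i\rho_i\,\mathbb E_Z\|z^iOS\| .
$$
Because $H\succeq0$, we have $\mathbb E|\operatorname{tr}(S^THS)-\operatorname{tr}H|\le\sqrt{2/q}\operatorname{tr}H$. Also $\mathbb E|\varrho_S-\varrho|\le\sqrt{2/q}\,\varrho$. So, with probability at least $3/4$, both $\operatorname{tr}(S^THS)\ge e^{-\epsilon}\operatorname{tr}H$ and $\varrho_S\le e^\epsilon\varrho$. The displayed expectation is then negative.

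For (iv), take a deterministic separating matrix $Z\in(L^\perp)^l$, and note that $Z'\in(L^\perp)^q$. For (ii), we may assume $d=\Delta(\mathcal K_a)-1>0$. Take $Z$ from Lemma 2.2(ii). For fixed $S$, the matrix $Z'$ is again $(n-d)$-attainable, so Lemma 2.2 gives (ii). ∎

We can now prove the main result.

**Theorem 3.4** (Phase transition of (ML1P) for every $l$). *Let $\lambda>0$, $l\ge1$ and $X_0,W\in\mathbb R^{n\times l}$, with $0\notin\partial\zeta_W(X_0)$. Let $\Delta$ be given by (8). Fix $\eta\in(0,1)$, and suppose that*
$$
\xi:=C_\lambda\left(\frac{\log^{11}(2n/\eta)}{\kappa^4\,\Delta}\right)^{1/7}\le1 .
$$
*Then*
$$
\begin{aligned}
m\ge(1+\xi)\Delta\ &\Rightarrow\ \mathbb P\big((\mathrm{ML1P})\text{ succeeds}\big)\ge1-\eta,\\
m\le(1-\xi)\Delta\ &\Rightarrow\ \mathbb P\big(X_0\text{ is a solution of }(\mathrm{ML1P})\big)\le\eta .
\end{aligned}
$$
*The constant $C_\lambda$ depends only on $\lambda$. For $\lambda\ne1$, the factor $\kappa$ can be absorbed into it.*

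*Proof.* Put
$$
\nu=\log(2n/\eta),\qquad\delta=\big(\nu^{11}/(\kappa^4\Delta)\big)^{1/7},\qquad\epsilon=c_\lambda\kappa\delta/\nu^2,\qquad q=\lceil C\nu/\epsilon^2\rceil .
$$
With a large constant in $\xi$, the hypothesis makes $\delta$ as small as we need and gives $\delta\Delta\ge1$. By Lemma 3.2 and monotonicity,
$$
|\Delta(\mathcal K_a)-\Delta|\le C\delta\Delta\qquad\text{for }|a|\le4\epsilon. \tag{12}
$$
For $q$ columns and tolerance $\eta/2$, the parameter of Theorem 2.6 satisfies
$$
t\le C_\lambda\nu^{11/2}(\kappa\delta)^{-2}=C_\lambda\delta^{3/2}\sqrt\Delta . \tag{13}
$$
The constant in $\xi$ is chosen last, larger than those in (12) and (13). Draw $S$ independently of $A$.

*Success.* Call $S$ good if $\Delta(\mathcal K^S_{-3\epsilon})\le(1+C\delta)\Delta$. By (12) and Lemma 3.3(i), this has probability at least $3/4$. For good $S$ and $m\ge(1+\xi)\Delta$, Theorem 2.6(a) and (13) show that $L^q$ misses $\mathcal K^S_{-3\epsilon}$ with probability at most $\eta/2$.

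Now fix $L$ such that $L^l$ misses $\mathcal K_{-\epsilon}$. By Lemma 3.3(iv), with probability at least $1/2$ the matrix $S$ is good and $L^q$ misses $\mathcal K^S_{-3\epsilon}$. Fubini's theorem gives $\mathbb P(L^l\cap\mathcal K_{-\epsilon}=\emptyset)\le\eta$.

Let $Y\in L^l\cap\mathcal K_{-\epsilon}$ and $AZ=0$. Since $\langle Y,Z\rangle=0$,
$$
\zeta_W(X_0+Z)-\zeta_W(X_0)\ge h_{\mathcal K}(Z)-\langle Y,Z\rangle\ge(1-e^{-\epsilon})\sum_i\rho_i\|z^i\| .
$$
The right side is positive unless $Z$ is supported on $E_1$. By Lemma 3.1, $m\ge\Delta\ge|E_1|$, so the columns of $A$ indexed by $E_1$ are almost surely linearly independent. Such a $Z$ is therefore zero, and (ML1P) succeeds.

*Failure.* Now call $S$ good if $\Delta(\mathcal K^S_\epsilon)\ge(1-C\delta)\Delta$. By (12) and Lemma 3.3(ii), this has probability at least $3/4$. The function $x-(tx)^{2/3}$ increases for $x\ge t^2$. So for good $S$ and $m\le(1-\xi)\Delta$, Theorem 2.6(b) and (13) show that $L^q$ meets $\mathcal K_\epsilon^S$ with probability at most $\eta/2$.

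If $L^l$ meets $\mathcal K$, then by Lemma 3.3(iii), with probability at least $1/2$ the matrix $S$ is good and $L^q$ meets $\mathcal K_\epsilon^S$. Fubini's theorem gives $\mathbb P(L^l\cap\mathcal K\ne\emptyset)\le\eta$. This is the probability that $X_0$ is a solution. ∎

## 4. Verification

We evaluate $\Delta$ analytically in several cases and compare it with the prediction $\psi_p/l$ of [1].

### 4.1 Balanced Row Directions

**Proposition 4.1.** *If $\sum_{i\in E_j}(u^i)^Tu^i$ is a multiple of $I_l$ for each $j=1,2,3$, then $\Delta=\psi_p/l$.*

*Proof.* For $\tau>0$, put $Y_\tau=\operatorname{proj}_{\tau\mathcal K}G$ and $Z_\tau=G-Y_\tau$. By rotational symmetry, the second moment of row $i$ of either matrix has the form $\alpha I+\beta(u^i)^Tu^i$, with coefficients constant on each $E_j$. So $\mathbb EZ_\tau^TZ_\tau$ and $\mathbb EY_\tau^TY_\tau$ are multiples of $I$.

The function $F$ is convex, coercive and continuously differentiable, with $F'(\tau)=-2\mathbb Eh_{\mathcal K}(Z_\tau)$ [3, Appendix C]. Since $\langle Y_\tau,Z_\tau\rangle=\tau h_{\mathcal K}(Z_\tau)$, the two matrices have traces $F(\tau)$ and $nl-F(\tau)+\tau F'(\tau)$.

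Thus $Y_\tau/\tau\in\mathcal K$ is $F(\tau)/l$-attainable, which gives $\Delta\le\psi_p/l$. Let $\tau^*$ be the largest minimizer of $F$. For $\tau>\tau^*$ we have $\mathbb Eh_{\mathcal K}(Z_\tau)<0$, so Lemma 2.2 gives $\Delta\ge(F(\tau)-\tau F'(\tau))/l$. Let $\tau\downarrow\tau^*$. ∎

For example, let $W=0$, and let $X_0$ have $k=l$ orthogonal nonzero rows. As $k\to\infty$ with $k/n$ fixed,
$$
\Delta=\inf_{x\ge0}\big\{k(1+x^2)+(n-k)(1-x)_+^2\big\}+o(n)=2k-k^2/n+o(n).
$$
This is the limiting curve reported in [9]. Theorem 3.4 proves it here with $l$ proportional to $n$.

### 4.2 Sparse Signals and Priors with Imprecise Values

Suppose $E_2=E_3=\emptyset$. This covers $W=0$, as well as priors whose nonzero rows are correctly placed but inexact. Put $\tilde U=U/(1+\lambda)$. For a standard Gaussian $g\in\mathbb R^l$, define $Q(\alpha)$ by $\mathbb P(\|\tilde Ug\|^2>Q(\alpha))=\alpha$.

**Proposition 4.2.** *If $k/n\to0$, then, uniformly in $l$, $X_0$ and $W$,*
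$$
\Delta=(1+o(1))\big(k+Q(k/n)\big).
$$

*Proof.* Let $z(\alpha)$ be the upper $\alpha$-quantile of a standard normal. For $\alpha'<\alpha<1/2$, Gaussian isoperimetry gives
$$
\sqrt{Q(\alpha')}\le\sqrt{Q(\alpha)}+\|\tilde U\|\big(z(\alpha')-z(\alpha)\big).
$$
Also $\sqrt{Q(\alpha)}\ge\|\tilde U\|z(\alpha)$. Put $b=\log(n/k)$. It follows that $Q(\alpha)\sim Q(k/n)$ whenever $\log(1/\alpha)\sim b$. Moreover $Q(k/n)\le Ckb$, because $\|\tilde U\|_F^2\le k$. Rescale $\mathcal K$ so that its centers form $\tilde U$ and the balls in $E_4$ have radius one.

For the upper bound, take $\alpha=k/(nb^2)$ and $P=\tilde U^T\tilde U/Q(\alpha)$. Put $y^i=\gamma^i\mathbf 1\{\|\gamma^i\|\le1\}$ on $E_4$, and use the centers on $E_1$. The second moment of a standard normal on an event of probability $\alpha$ is at most $C\alpha\log(1/\alpha)$. Hence
$$
\Delta\le k+Q(\alpha)+Cn\alpha\log(1/\alpha)=(1+o(1))\big(k+Q(k/n)\big).
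$$

For the lower bound, take a $d$-attainable $Y\in\mathcal K$ with $d\le2\Delta\le Ckb=o(n)$. In (1), the rows in $E_1$ give $(d-k)P\succeq\tilde U^T\tilde U$. The rows in $E_4$ give
$$
(n-k)\,\mathbb E(\|\gamma\|-1)_+^2\le dp .
$$
This forces $\sqrt p-1\le\sqrt{dp/(n-k)}$, so eventually $p\le2$. Markov's inequality then gives $\mathbb P(\|\gamma\|>1+1/b)\le Ckb^3/n$. The variable $\|\gamma\|^2$ has the law of $g^TPg$, which is at least $\|\tilde Ug\|^2/(d-k)$. Therefore $Q(Ckb^3/n)\le(1+1/b)^2(d-k)$, which proves the lower bound. ∎

The threshold thus depends on all singular values of $U$. In this setting $\psi_p$ depends on $U$ only through $\|U\|_F$.

### 4.3 Signals of Rank One

Let $W=0$ and $X_0=xv^T$, where $x$ is $k$-sparse and $k=o(n)$. Then $\|\tilde Ug\|^2$ is $k$ times the square of a standard normal. Proposition 4.2 gives $\Delta\sim2k\log(n/k)$ for every $l$, which is the threshold of basis pursuit.

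The necessity of this many measurements can also be seen directly. Any competitor $x'$ of $x$ in basis pursuit gives a competitor $x'v^T$ in (ML1P). Such reductions to one vector are well known [15, 16].

On the other hand, taking $\tau=\sqrt l/(1+\lambda)$ and using $\operatorname{Var}\|g\|\le1$ gives $\psi_p/l\le2k+n/l$. For $l=n$, Theorems 2.5 and 3.4 of [1] would therefore guarantee recovery from $2k+O(1)$ measurements. This is too small by a factor of about $\log(n/k)$.

## 5. Conclusion

We have located the phase transition of joint-sparse recovery with prior information and a shared Gaussian sensing matrix. The error bound is independent of the number of measurement vectors and remains effective at polylogarithmic sparsity. The S.D. prediction is correct for balanced row directions, while general signals require the matrix formula (8). We do not claim that the exponent $1/7$ or the logarithmic factor is optimal. For $l=1$, a smaller error is known [3].
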